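# Adapting to Model-Dependent Noise among Heterogeneous Participants in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard analysis of decentralized federated learning (DFL) gives a linear speedup in the number $N$ of workers when every worker has bounded gradient variance. We show that the same speedup can be attained when, at each model, only the *average of the workers' standard deviations* is bounded. The noisy workers may be unknown and may change arbitrarily with the model. It suffices that each worker can estimate its own noise level, which is possible under bounded kurtosis. Our method, FedLease, allows adaptive local updating frequencies and topologies, and needs no bound on data heterogeneity. Its leading error term is optimal up to a constant, and it can need $N$ times fewer rounds than uniform averaging. We also prove that finite variances alone are not enough: without a tail condition, no algorithm achieves any polynomial speedup, up to a logarithm of the sample budget. Together, the bounds determine the cost of noise for every kurtosis bound, up to logarithmic and $N^{o(1)}$ factors.

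## I. Introduction

Edge devices hold data that are often too large or too private to be moved. In DFL they train a common model by exchanging messages with their neighbors [1], [2]. The main theoretical benefit is linear speedup: $N$ workers reach a given accuracy $N$ times sooner than one.

Besides the dissimilarity of the local objectives, two features of the participants affect this benefit. 1) *System heterogeneity.* Workers compute different numbers of stochastic gradients per round. 2) *Noise heterogeneity.* The standard deviation $\sigma_i(x)$ of a stochastic gradient depends on both the worker $i$ and the model $x$. A few workers may carry most of the noise, and these workers may change during training.

Liao *et al.* [1] proposed FedHP, which adapts local updating frequencies and topology. For $H$ rounds with frequency $\tau$, their main result (Corollary 1) bounds the mean squared gradient norm by

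$$\frac{\sigma_{\max}}{\sqrt{NH}}+\frac1{(1-\rho)^2}\Big(\frac{\zeta}{H}\Big)^{2/3}+\frac1{H\tau^2(1-\rho)^2}.\tag{1}$$

Here $\sigma_{\max}=\sup_{i,x}\sigma_i(x)$, $\zeta$ bounds the gradient dissimilarity, and $1-\rho$ is the spectral gap. Other works have sharper bounds. For smoothness $L$ and initial gap $\Delta$, their leading terms have the form $\Sigma\sqrt{L\Delta/(N\tau H)}$, with $\Sigma$ given below and $\bar\sigma_i=\sup_x\sigma_i(x)$.

| Result | $\Sigma$ |
|---|---|
| Methods optimal under a uniform variance bound [4]–[6] | $\sigma_{\max}$ |
| Node-specific sampling [7], counted in rounds | $(\sigma_{\max}\cdot\frac1N\sum_i\bar\sigma_i)^{1/2}$ |
| Decentralized local SGD [3] | $(\frac1N\sum_i\bar\sigma_i^2)^{1/2}$ |
| **This paper** | $\sup_x\frac1N\sum_i\sigma_i(x)$ |

The last entry never exceeds the others. Suppose, for example, that the model space is divided into $N$ regions, and that in region $i$ only worker $i$ is noisy, with level $N\sigma$. Then the earlier entries equal $N\sigma$, and even a pointwise quadratic mean would equal $\sqrt N\sigma$. Ours equals $\sigma$.

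Our contributions are as follows.

- We design FedLease and bound its error (Theorem 1 and Corollary 1). With equal frequencies, network diameter $D$, kurtosis at most $\kappa$, and $\frac1N\sum_i\sigma_i(x)\le\sigma$ for all $x$, the bound is
$$O\Big(\sigma\sqrt{\frac{L\Delta}{N\tau H}}+\frac{\sigma^2}{\tau H}+\frac{L\Delta}{H}\Big(D+\frac{\kappa\log N}{\tau}\Big)\Big).$$
Under the uniform variance bound of [1], no kurtosis condition is needed.
- We prove lower bounds for all randomized algorithms (Theorem 2). The first two terms are optimal up to constants. The kurtosis term is nearly optimal until it becomes so large that the speedup is lost.
- We show that the arithmetic mean cannot be replaced by any smaller power mean, and that the update rule of [1] has no speedup under our assumption.

Sec. II describes the model and the training process. Sec. III analyzes convergence, and Sec. IV gives the implementation. Sec. V proves the lower bounds. Sec. VI discusses related work, and Sec. VII concludes.

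## II. Preliminaries and Problem Formulation

### A. Network Model

There are $N\ge2$ workers. In one round, a worker exchanges messages with its neighbors and makes a number of oracle calls, called its *local updating frequency*. A call by worker $i$ at $x$ returns a random vector $G_i(x)$.

We group rounds into stages $t=0,1,\dots,T$. During stage $t$, worker $i$ has an integer frequency $\tau_i^t\ge\tau_{\min}\ge1$, and the topology is a connected graph of diameter at most $D$. A breadth-first tree rooted at a coordinator, which can be any worker, computes and distributes an exact average in $2D$ rounds.

If the topology supports a symmetric doubly stochastic matrix $W$ with spectral gap $1-\rho$, as in [1], we may take $D=\lceil\ln(2N)/\sqrt{1-\rho}\rceil$; cf. [8]. Indeed, let $p$ be the Chebyshev polynomial of this degree for $[-\rho,\rho]$, normalized by $p(1)=1$. Then $\|p(W)-\mathbf 1\mathbf 1^\top/N\|<1/N$, so every entry of $p(W)$ is positive.

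### B. Model Training Process

All workers hold the same model $x^t$ during stage $t$, and $x^0=x^1$ is the initial model. A *noise level* is any function $\sigma_i$ satisfying $\mathbb E\|G_i(x)-\nabla f_i(x)\|^2\le\sigma_i(x)^2$, where $f_i$ is the local objective. Put
$$s_i^t=\sigma_i(x^t)/\sqrt{\tau_i^t},\qquad J=\lfloor\log_2N\rfloor .$$
Stage $0$ performs Steps 1 and 2 below. Later stages perform all five steps.

**1) Probing.** Worker $i$ uses $m$ oracle calls to form an estimate $\hat\sigma_i$ of $\sigma_i(x^t)$, and sets $\hat s_i^t=\hat\sigma_i/\sqrt{\tau_i^t}$. Its *load* is
$$k_i^t=\max\Big\{1,\frac{\hat s_i^t}{\frac1N\sum_j\hat s_j^t}\Big\}\quad(t\ge1),\qquad k_i^0=\max\Big\{1,\frac{(\hat s_i^0)^2}{\frac1N\sum_j(\hat s_j^0)^2}\Big\},$$
with $0/0=0$. Whatever the estimates are,
$$1\le k_i^t\le N,\qquad \sum_i k_i^t\le2N.\tag{2}$$

**2) Sampling.** Let $B_t\ge1$ be an integer. For each $r=0,\dots,J$, worker $i$ computes the mean $y_{i,r}^t$ of $\lceil2^{-r}B_t\tau_i^t\rceil$ fresh stochastic gradients at $x^t$.

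**3) Accumulating.** Each worker divides the stages $1,2,\dots$ into its own consecutive *windows*. Stage $t$ receives the weight
$$a_i^t=\min\{1/k_i^t,\ 1-(\text{sum of the earlier weights in the current window})\}.$$
The window closes as soon as its weights sum to one. A closed window $I$ provides the *copies* $\sum_{j\in I}a_i^jy_{i,r}^j$, for $r=0,\dots,J$. Stage $0$ counts as a closed window $I_0=\{1-\lceil k_i^0\rceil,\dots,0\}$ with copies $y_{i,r}^0$.

**4) Leasing.** Suppose that no lease of worker $i$ covers stage $t$. The worker takes its most recently closed window $I$ and *opens* the unopened copy with the smallest index $r$. It *leases* this copy for stages $t,\dots,t+2^r|I|-1$. A lease is never shortened or extended. Let $z_i^t$ be the copy leased at stage $t$.

**5) Updating.** The workers set $x^{t+1}=x^t-\eta g^t$, where $g^t=\frac1N\sum_iz_i^t$.

A stage needs two averages and at most $m+2B_t\tau_i^t+J+1$ calls by worker $i$. It therefore takes at most $2B_t+R$ rounds, where
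$$R=4D+\lceil(m+J+1)/\tau_{\min}\rceil.$$

The configuration of stage $0$ is fixed. Later topologies, frequencies and values $B_t$ may depend arbitrarily on the estimates, models and opened copies seen so far. They may not depend on unopened copies.

### C. Relationship between Noise and Staleness

We give the intuition behind these steps; the proofs do not use it. A worker that is $k$ times noisier than average pools about $k$ stages. Its variance and its staleness then both grow linearly in $k$, and by (2) the average load is bounded.

Reusing an estimate causes a further difficulty when the noise depends on the model. Suppose each stored estimate has error $\pm\lambda$. The next model depends on these errors, so it may happen that exactly the workers with positive errors become noisy and keep their estimates. The average error is then of order $\lambda$ instead of $\lambda/\sqrt N$. Leases prevent this by fixing how long a copy is used before it can influence the model.

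### D. Problem Formulation

Let $f=\frac1N\sum_if_i$, and let $\Delta>0$ satisfy $f(x^1)-\inf f\le\Delta$. Given $H$ rounds, we seek a model $\hat x$ that makes $\mathbb E\|\nabla f(\hat x)\|^2$ as small as possible. Throughout, $c$ and $C$ denote positive absolute constants.

## III. Convergence Analysis

**Assumption 1** (*Smoothness*). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (*Unbiased oracle*). $\mathbb E\,G_i(x)=\nabla f_i(x)$, and different calls use independent randomness.

**Assumption 3** (*Bounded mean noise level*). Almost surely, $\frac1N\sum_is_i^t\le s$ in every stage.

**Assumption 4** (*Estimable noise level*). At any $x$, the estimate $\hat\sigma_i\ge0$ lies in $[\sigma_i(x)/2,\,2\sigma_i(x)]$ with probability at least $1-N^{-4}$.

Known constant variance bounds, as in [1] and [7], satisfy Assumption 4 with $m=0$. Sec. IV-A treats unknown standard deviations. We write $s_0^2=\frac1N\sum_i(s_i^0)^2$, which is at most $Ns^2$.

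For $j\le0$, set $x^j=x^1$ and $k_i^j=k_i^0$. Set $g^j=0$ for $j\notin[1,T]$. For a closed window $I$, let $I'$ be the next window, cut off at stage $T$ and possibly empty. Let $w_I=\max\{|I|,|I'|\}$.

**Lemma 1.** *The following hold for every worker $i$.*

(a) *Every window $I$, including one that is cut off, satisfies $|I|\le N$ and $|I|^2\le2\sum_{j\in I}k_i^j$.*

(b) *If copy $r$ of $I$ is requested, then $2^r\le N$, so the copy exists. Moreover, $2^r|I|\le2w_I$.*

(c) *The leases of $I$ cover at most $3w_I$ stages. They lie, together with $I$ and $I'$, in an interval $Q_I$ of $4w_I$ integers.*

*Proof:* (a) Since $1/k_i^j\ge1/N$, a window closes within $N$ stages. For $I\ne I_0$, the closing rule gives $\sum_{j\in I}1/k_i^j\le2$, and Cauchy–Schwarz gives the second claim. For $I_0$, use $\lceil k_i^0\rceil\le\min\{N,2k_i^0\}$.

(b) Let $t_I=\max I$, and suppose copy $r$ is requested at stage $t$. The next window is still open, so $t-t_I\le\min\{|I'|,N-1\}$. The earlier copies of $I$ were leased for $(2^r-1)|I|$ stages within $[t_I,t-1]$. Thus $(2^r-1)|I|\le\min\{|I'|,N-1\}$, which gives both claims.

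(c) Each lease of $I$ starts in $[t_I,t_I+w_I]$ and, by (b), ends by stage $t_I+3w_I-1$. Let $Q_I$ start at $\min I$. ∎

Let $\bar z_i^t$ be the vector obtained from $z_i^t$ by replacing each stochastic gradient with the exact gradient at the same point. Then $g^t=\nabla f(x^t)+b^t+e^t$, where
$$b^t=\frac1N\sum_i\big(\bar z_i^t-\nabla f_i(x^t)\big),\qquad e^t=\frac1N\sum_i(z_i^t-\bar z_i^t).$$
The next lemma shows that staleness costs only a constant factor, although individual delays can be of order $N$.

**Lemma 2.** *Under Assumption 1, on every sample path,*
$$\sum_{t=1}^T\|b^t\|^2\le(768L\eta)^2\sum_{t=1}^T\|g^t\|^2.$$

*Proof:* For a nonnegative sequence $\varphi$ on $\mathbb Z$, let $\mathcal M\varphi(j)$ be the supremum of its averages over integer intervals containing $j$. The uncentered Hardy–Littlewood maximal operator on $L^2(\mathbb R)$ has norm $1+\sqrt2$ [9]. Applying this to step functions gives $\|\mathcal M\varphi\|_2\le\sqrt6\,\|\varphi\|_2$.

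Put $\varphi_t=\|b^t\|$ and $\psi_t=\|g^t\|$ on $[1,T]$, and let both vanish elsewhere. If $z_i^t$ comes from window $I$, then $\bar z_i^t$ is a convex combination of the vectors $\nabla f_i(x^j)$, $j\in I$. By Lemma 1(c),
$$\|\bar z_i^t-\nabla f_i(x^t)\|\le L\eta\sum_{l\in Q_I}\psi_l.$$
Multiply by $\varphi_t/N$ and sum over $t$ and $i$. With $I$ ranging over the closed windows of worker $i$, we get
$$\|\varphi\|_2^2\le\frac{L\eta}N\sum_i\sum_I\Big(\sum_{t\in Q_I}\varphi_t\Big)\Big(\sum_{l\in Q_I}\psi_l\Big).$$
By Lemma 1(a) and (c), each product is at most
$$16w_I^2\min_{j\in Q_I}\mathcal M\varphi(j)\mathcal M\psi(j)\le32\sum_{j\in I\cup I'}k_i^j\,\mathcal M\varphi(j)\mathcal M\psi(j).$$
For a given worker, each $j$ belongs to at most two sets $I\cup I'$. Hence (2) yields
$$\|\varphi\|_2^2\le128L\eta\sum_j\mathcal M\varphi(j)\mathcal M\psi(j)\le768L\eta\,\|\varphi\|_2\|\psi\|_2.\qquad∎$$

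To bound the noise, define
$$u_i^t=\frac{(s_i^t)^2}{B_t(k_i^t)^2}\quad(t\ge1),\qquad u_i^0=\frac{(s_i^0)^2}{B_0k_i^0}.$$

**Lemma 3.** *Under Assumption 2, for every constant $v\ge0$,*
$$\sum_{t=1}^T\mathbb E\|e^t\|^2\le\frac{72vT}{N}+6\sum_{t=0}^T\sum_i\mathbb E(u_i^t-v)_+.$$

*Proof:* We may assume that the right side is finite. Each sample of Step 2 belongs to at most one copy, and no decision depends on a copy before it is opened. The law of the run is therefore unchanged if the samples of a copy are drawn only when it is opened, at the recorded models and in the recorded numbers.

In this equivalent run, let $\mathcal G_j$ be the history just before the openings of stage $j$. Given $\mathcal G_j$, the errors of the copies opened at stage $j$ are independent and centered. The event that a lease starts at $j$ and covers a given $t\ge j$ is $\mathcal G_j$-measurable. Thus, for fixed $t$, the vector $Ne^t$ is a sum of martingale differences indexed by the opening stage. It follows that
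$$\mathbb E\|e^t\|^2=N^{-2}\sum_i\mathbb EV_i^t,\tag{3}$$
where $V_i^t$ is the conditional variance, at its opening, of the copy $z_i^t$.

Copy $r$ of a window $I\ne I_0$ has variance at most $2^r\sum_{j\in I}u_i^j$. Copy $r$ of $I_0$ has variance at most $2^r|I_0|u_i^0$. By Lemma 1(a) and (b), both are at most
$$2w_Iv+2N\sum_{j\in I,\,j\ge0}(u_i^j-v)_+.$$
The leases of $I$ cover at most $3\min\{w_I,T\}\le3N$ stages of $[1,T]$. Therefore
$$\sum_{t=1}^TV_i^t\le6v\sum_Iw_I\min\{w_I,T\}+6N^2\sum_{t=0}^T(u_i^t-v)_+.$$
The window $I_0$ occurs in one pair $(I,I')$, and every other window occurs in at most two. By Lemma 1(a),
$$\sum_Iw_I\min\{w_I,T\}\le2Tk_i^0+4\sum_{t=1}^Tk_i^t.$$
By (2), the right side sums over $i$ to at most $12NT$. Substituting into (3) completes the proof. ∎

**Theorem 1.** *Let Assumptions 1–4 hold, let $\eta=1/(1100L)$, and let $B_t=B$ for $t\ge1$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2\le\frac{2200L\Delta}{T}+\frac{2400}N\Big(\frac{s^2}{B}+\frac{s_0^2}{B_0}\Big).$$

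*Proof:* Smoothness gives
$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac\eta2(1-L\eta)\|g^t\|^2+\frac\eta2\|b^t+e^t\|^2.$$
Use $\|b^t+e^t\|^2\le2\|b^t\|^2+2\|e^t\|^2$ and sum over $t$. Since $2(768L\eta)^2\le1-L\eta$, Lemma 2 gives
$$\sum_{t=1}^T\|\nabla f(x^t)\|^2\le2200L\Delta+2\sum_{t=1}^T\|e^t\|^2.\tag{4}$$

Take $v=16(s^2/B+s_0^2/B_0)$. Suppose all $N$ estimates of a stage lie in the intervals of Assumption 4. If $t\ge1$, then $s_i^t/k_i^t\le\frac2N\sum_j\hat s_j^t\le4s$. If $t=0$, then $(s_i^0)^2/k_i^0\le16s_0^2$ in the same way. In both cases $u_i^t\le v$.

This event fails with probability at most $N^{-3}$ in each stage, and $\sum_iu_i^t\le N^2v/16$ always holds. Lemma 3 thus gives
$$\sum_{t=1}^T\mathbb E\|e^t\|^2\le\frac{72vT}N+\frac{6(T+1)v}{16N}\le\frac{73vT}{N}.$$
Inserting this into (4) proves the theorem. ∎

**Corollary 1.** *Under Assumptions 1–4, FedLease can be configured to return within $H$ rounds a model $\hat x$, held by every worker, with*
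$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(s\sqrt{\frac{L\Delta}{NH}}+\frac{s_0^2}{NH}+\frac{L\Delta R}{H}\Big).\tag{5}$$

*Proof:* Let $B=\max\{1,\lceil s\sqrt{H/(NL\Delta)}\rceil\}$. If $H<8(2B+R)$, return $x^1$. It satisfies $\|\nabla f(x^1)\|^2\le2L\Delta\le16L\Delta(2B+R)/H$, which implies (5).

Otherwise, set $B_0=\lceil H/8\rceil$ and $T=\lfloor H/(4B+2R)\rfloor\ge H/(8B+4R)$. Stage $0$ takes at most $H/2$ rounds, and so do the other stages together. Return $x^t$ for a uniformly random $t\in[1,T]$, and apply Theorem 1. ∎

**Remark 1.** In the setting of (1), with common frequency $\tau$, we have $s=s_0=\sigma_{\max}/\sqrt\tau$ and $m=0$. The second term of (5) exceeds the first only if both exceed $L\Delta$, and then $x^1$ can be returned. We obtain
$$O\Big(\sigma_{\max}\sqrt{\frac{L\Delta}{N\tau H}}+\frac{L\Delta\log N}{H\sqrt{1-\rho}}\Big).$$
Compared with (1), this gains a factor $\sqrt\tau$ in the leading term and does not involve $\zeta$. This special case is known [4]–[6]; the new content of (5) is the weaker noise assumption. Our last term does not decay as $\tau^{-2}$, unlike the one printed in (1). No uniform bound can decay that fast, since Sec. V gives the lower bound $cL\Delta/(\tau H)$ when $\sigma_{\max}=\zeta=0$.

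**Remark 2.** If the estimates are exact, Assumption 3 can be dropped. Let $\bar s_t=\frac1N\sum_is_i^t$ for $t\ge1$ and $\bar s_0=s_0$. Choose $B_t=\max\{1,\lceil\bar s_t^2/(N\varepsilon)\rceil\}$, so that $u_i^t\le N\varepsilon$. By Lemma 3 and (4), $T=\lceil L\Delta/\varepsilon\rceil$ stages give error $O(\varepsilon)$. They take $O\big(TR+\sum_{t=0}^T\bar s_t^2/(N\varepsilon)\big)$ rounds, so only the noise along the trajectory matters.

## IV. Algorithm Design

### A. Noise Level Estimation

From now on, $\sigma_i(x)$ is the true standard deviation. The oracle has *kurtosis at most $\kappa$* if, for all $i$ and $x$,
$$\mathbb E\|G_i(x)-\nabla f_i(x)\|^4\le\kappa\,\sigma_i(x)^4.$$
This restricts the shape of the noise and leaves its size free. The classical median-of-means estimator then suffices.

**Lemma 4.** *If the kurtosis is at most $\kappa$, then Assumption 4 holds with $m=O(\kappa\log N)$.*

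*Proof:* For two independent calls $G,G'$ at $x$, let $Z=\frac12\|G-G'\|^2$. Then $\mathbb EZ=\sigma_i(x)^2$ and $\mathbb EZ^2\le4\kappa\sigma_i(x)^4$. By Chebyshev's inequality, the mean of $\lceil64\kappa\rceil$ copies of $Z$ is within $\sigma_i(x)^2/2$ of $\sigma_i(x)^2$ with probability at least $3/4$. Let $\hat\sigma_i^2$ be the median of an odd number, at least $32\ln N$, of such means. Hoeffding's inequality bounds the failure probability by $N^{-4}$. ∎

### B. Algorithm Description

The parameters are those of Corollary 1. They depend only on $L,\Delta,s,N,H$ and $R$, and not on the individual noise levels.

**Algorithm 1: Stage $t\ge1$ at worker $i$**

1. Receive $x^t$. Estimate the noise level and send $\hat s_i^t$ up the tree.
2. Receive the mean estimate and compute $k_i^t$.
3. Add $a_i^ty_{i,r}^t$ to accumulator $r$, for $r=0,\dots,J$.
4. If the window closes, replace the unopened copies by the accumulators, and reset the accumulators.
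5. If no lease covers stage $t$, open and lease the next copy.
6. Add $z_i^t$ to the sum sent up the tree.

The coordinator distributes the mean estimate and $x^{t+1}$, and may then change the configuration. Each worker stores $O(\log N)$ vectors. Each tree link carries one vector and one scalar in each direction per stage.

## V. Lower Bounds and Evaluation

We evaluate FedLease against all algorithms. Auxiliary symbols in this section are local to it.

### A. Setup and Result

Let all frequencies equal $\tau$, and put $S=\tau H$. For $\kappa\in[3,\infty]$, consider all instances, in any dimension, that have gap at most $\Delta$, satisfy Assumptions 1 and 2, have kurtosis at most $\kappa$, and satisfy
$$\frac1N\sum_i\sigma_i(x)\le\sigma\quad\text{for every }x.$$
The value $\kappa=\infty$ means that there is no kurtosis condition. Let $\mathcal R$ be the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ over randomized $H$-round algorithms. Define
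$$E_1=\sigma\sqrt{\frac{L\Delta}{NS}},\qquad E_2=\frac{\sigma^2}S,\qquad E_3=\min\Big\{\frac{\kappa L\Delta}S,\ \sigma\sqrt{\frac{L\Delta}S}\Big\}.$$

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that*
$$c\min\Big\{L\Delta,\ E_1+E_2+\frac{c_\delta E_3}{N^\delta\log(2NS)}\Big\}\le\mathcal R\le C\min\Big\{L\Delta,\ E_1+E_2+E_3\log N+\frac{L\Delta D}H\Big\}.$$

For $\kappa=\infty$, the term $E_3$ is the rate of a single worker with noise level $\sigma$. Hence Assumption 4 cannot be removed from Corollary 1. The proof shows this even for identical objectives on a complete graph.

### B. Hard Instances

Let $M=\lceil64\ln(40NS^2)\rceil$, and let $v$ be uniform on $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality,
$$\Pr\big(\langle v,u\rangle>1/4\big)\le e^{-M/32}\quad\text{for every fixed }u\text{ with }\|u\|\le1.\tag{6}$$

A *noise model* draws, given $v$, laws $P_1,\dots,P_N$ on $\mathbb R^M$, each with mean $v$. Suppose an observer sees $n-1$ independent samples from each $P_i$ and then lists $Nn$ vectors in the unit ball. The model *hides $v$ for $n$ steps* if every observer lists some $u$ with $\langle v,u\rangle>1/4$ with probability at most $1/2$. We write $\operatorname{sd}(P)$ for the square root of the total variance of $P$.

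The next lemma uses a chain in the style of [10], [11], with blocks of logarithmic dimension as in the construction of Peng *et al.* described in [12]. It also holds for $N=1$.

**Lemma 5.** *Let $1\le n\le S$, and let a noise model hide $v$ for $n$ steps. Suppose that it always has $\frac1N\sum_i\operatorname{sd}(P_i)\le\omega$, and that each $P_i$ has independent coordinates of kurtosis at most $\kappa$. Then*
$$\mathcal R\ge c\min\{L\Delta n/S,\ \sigma^2/\omega^2\},$$
*where the second term is omitted if $\omega=0$.*

*Proof:* **The function.** Let $K=\lceil4S/n\rceil\le5S/n$. Draw independent copies $(v_j,P_{1,j},\dots,P_{N,j})$ of the noise model for $j=1,\dots,K$. Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $x=(x_1,\dots,x_K)\in(\mathbb R^M)^K$, put
$$y_0=1,\qquad y_j=\frac{\langle v_j,x_j\rangle}{\sqrt{1+\|x_j\|^2}},\qquad U(x)=\frac12\|x\|^2-\sum_{j=1}^K\Psi(y_{j-1})(1+y_j).$$
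Then $U(0)-\inf U\le2K$. Each $y_j$ and its first two derivatives are bounded by absolute constants, and each summand involves at most two adjacent blocks. So $U$ is $\ell$-smooth for an absolute constant $\ell$.

We claim that $\|\nabla U(x)\|\ge c$ whenever $y_K\le1/2$. Take the first $j$ with $y_j\le1/2$. Then
$$\nabla_{x_j}U=x_j-p\nabla_{x_j}y_j\quad\text{for some }p\in[1,1+2\|\Psi'\|_\infty].$$
If this vector vanished, we would have $x_j=\theta v_j$ with $\theta(1+\theta^2)^{3/2}=p\ge1$. But $y_j\le1/2$ forces $\theta\le1/\sqrt3$, so the left side is at most $8/9$. The norm of the vector is a continuous function of $(p,\langle v_j,x_j\rangle,\|x_j\|)$ alone, and it tends to infinity with $\|x_j\|$. Compactness proves the claim.

**The oracle.** Given $x$, let $j=1+\max\{l\ge0:y_l>1/4\}$. If $j=K+1$, return $\nabla U(x)$. Otherwise $\Psi(y_l)=\Psi'(y_l)=0$ for all $l\ge j$. Hence $\nabla U(x)=a+Av_j$, where $a$ and $A$ depend only on $x,j,v_1,\dots,v_{j-1}$, and $\|A\|\le C$. Worker $i$ receives $a+AY$ for a fresh sample $Y\sim P_{i,j}$.

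This oracle is unbiased, and its mean noise level is at most $C\omega$ at every $x$. Let $X=Y-v_j$ and $\Lambda=A^\top A$. Then
$$\mathbb E\|AX\|^4=\sum_l\Lambda_{ll}^2\,\mathbb EX_l^4+\sum_{l\ne l'}(\Lambda_{ll}\Lambda_{l'l'}+2\Lambda_{ll'}^2)\,\mathbb EX_l^2\,\mathbb EX_{l'}^2\le\kappa(\mathbb E\|AX\|^2)^2,$$
because $\Lambda_{ll'}^2\le\Lambda_{ll}\Lambda_{l'l'}$ and $\kappa\ge3$.

**The running time.** We give the algorithm more power. It runs for $S$ steps, each worker makes one query per step, and all information is shared after each step. We treat the output as a query in step $S+1$, followed by dummy queries at $0$.

Couple the true run to an ideal run that uses the same samples. The ideal run has a phase $j$, initially $1$. Once the queries of a step are chosen, increase $j$ for as long as one of them has $y_j>1/4$, and stop if $j=K+1$. Then answer each query as above, using the index $1+\max\{l<j:y_l>1/4\}$. The two runs agree until the ideal run stops, unless a query answered in phase $j$ has $y_l>1/4$ for some $l>j$. Call this a jump.

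The queries made before the ideal run enters phase $l$ are independent of $v_l$. By (6), the probability of a jump is at most $KN(S+1)e^{-M/32}\le1/4$.

Let $t_j$ be the step at which phase $j$ is entered, with $t_j=\infty$ if this never happens. Condition on the algorithm's random seed and on the vectors, laws and sample sequences of all blocks before $j$. This determines $t_j$. If phase $j$ were never left, the queries of steps $t_j,\dots,t_j+n-1$ would be functions of the first $n-1$ samples from each $P_{i,j}$. The hiding property therefore gives $t_{j+1}\ge t_j+n$ with conditional probability at least $1/2$.

The number of such phases stochastically dominates a $\mathrm{Binomial}(K,1/2)$ variable. Thus $t_{K+1}\ge1+nK/2>S+1$ with probability at least $1/2$. Excluding jumps, the true output has $y_K\le1/4$ with probability at least $1/4$.

**Scaling.** Give every worker the objective $\frac{\ell\gamma^2}{L}U\big(\frac{Lx}{\ell\gamma}\big)$ and the correspondingly scaled oracle, starting from $0$. For $\gamma^2=c\min\{L\Delta n/S,\sigma^2/\omega^2\}$, every realization belongs to the class. The error averaged over realizations is at least a constant multiple of $\gamma^2$. ∎

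We next construct laws with opposite means and moderate average standard deviation whose samples are nearly indistinguishable. For a finitely supported signed measure $\mu$ on laws, write $[\mu]=\int P^{\otimes n}d\mu(P)$. Let $\|\cdot\|_1$ denote the total variation norm.

**Lemma 6.** *For each $\delta\in(0,1)$ there is $C_\delta\ge1$ with the following property. Let $n\ge1$, $Z\ge1$ and $\Gamma=C_\delta Z^\delta$. There are finitely supported priors $\Pi_+,\Pi_-$ on laws on $\mathbb R$ such that*

(a) *every law in the support of $\Pi_\pm$ has mean $\pm1$ and kurtosis at most $\Gamma n$;*

(b) *$\int\operatorname{sd}(P)\,d\Pi_\pm(P)\le\sqrt{\Gamma n}$;*

(c) *$\|[\Pi_+]-[\Pi_-]\|_1\le1/Z$.*

*Proof:* Fix an integer $r\ge1$ with $2/(r+1)\le\delta$. Implied constants below depend only on $r$. Let $0<\beta\le1/(2r)$, $h=\beta/n$ and $q=\beta h$.

**One correction.** Given a law $P$ with mean $m_P$ and a sign $b$, put $a=m_P+(b-m_P)/q$. Let $P_{b,p}$ be the mixture of $P$, with weight $1-p$, and the point mass at $a$, with weight $p$. Then $P_{b,q}$ has mean exactly $b$.

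The $(r+1)$-st derivative of $p\mapsto P_{b,p}^{\otimes n}$ has norm at most $(2n)^{r+1}$ on $[0,1]$. Interpolate this map at $0,h,\dots,rh$ and evaluate at $q$. Lagrange's remainder formula, applied to each bounded test function, gives
$$P_{b,q}^{\otimes n}=P^{\otimes n}+\sum_{k=0}^rc_kP_{b,kh}^{\otimes n}+E,\qquad\|E\|_1\le(2\beta)^{r+1}.\tag{7}$$
Here $c_k=\lambda_k(\beta)-\lambda_k(0)$, where the $\lambda_k$ are the Lagrange basis polynomials for the nodes $0,\dots,r$. In particular, $\sum_kc_k=0$ and $\sum_k|c_k|=O(\beta)$.

**Iteration.** We construct nonnegative measures $\mu_l^+,\mu_l^-$ on laws, with equal masses $O(\beta^l)$. For $l=0$, both put unit mass on the law concentrated at $0$. Let $\nu_l^\pm$ be the image of $\mu_l^\pm$ under $P\mapsto P_{\pm1,q}$. By (7),
$$[\nu_l^+-\nu_l^-]=[\mu_l^+-\mu_l^-]-[\chi_l]+E_l,\qquad\|E_l\|_1=O(\beta^{r+1}).$$
The signed measure $\chi_l$ is supported on laws $P_{b,kh}$ with $P$ in the support of $\mu_l^\pm$. It has total mass zero and norm $O(\beta^{l+1})$. Let $\mu_{l+1}^\pm$ be its positive and negative parts.

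The two measures $\sum_{l=0}^r\nu_l^\pm$ have the same mass, which is at least one. Normalize them to obtain $\Pi_\pm$. The last display telescopes, so $\|[\Pi_+]-[\Pi_-]\|_1=O(\beta^{r+1})$.

**Moments.** Every law in the support of $\mu_l^\pm$ has mean $O(\beta^{-l})$ in absolute value and second moment $O(\beta^{-2l}/h)$. This follows by induction, since the next atom has $|a|=O(\beta^{-l}/q)$ and weight at most $rh$. Consequently, every law in the support of $\nu_l^\pm$ has second moment $O(\beta^{-2l}/q)$. As $\nu_l^\pm$ has mass $O(\beta^l)$, the average standard deviation under $\Pi_\pm$ is $O(q^{-1/2})$.

Each law in the support of $\Pi_\pm$ results from at most $r+1$ mixing operations with weights in $\{0\}\cup[q,1/2]$. Each of its atoms thus has mass at least $2^{-r-1}q$. The squared distance of an atom from the mean is then at most $2^{r+1}/q$ times the variance, so the kurtosis is $O(1/q)$.

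Finally, let $\beta$ be a sufficiently small constant multiple of $Z^{-1/(r+1)}$. Then (c) holds, and $1/q=n/\beta^2=O(nZ^\delta)$ gives (a) and (b). ∎

### C. Proof of Theorem 2

**Upper bound.** Corollary 1 and Lemma 4, with $s=\sigma/\sqrt\tau$ and $s_0^2\le Ns^2$, give
$$O\big(E_1+E_2+\kappa L\Delta\log N/S+L\Delta D/H\big).$$
The average of one stochastic gradient per worker has variance at most $\sigma^2$. Hence ordinary minibatch SGD over the tree gives $O(\sigma\sqrt{L\Delta/S}+L\Delta D/H)$. Returning $x^1$ gives $2L\Delta$. Take the best of the three.

**Noiseless lower bound.** By (6), point masses at $v$ hide it for one step. Lemma 5 gives $\mathcal R\ge cL\Delta/S$. In the next two cases we show $\mathcal R\ge cL\Delta n^*/S$ for a real number $n^*\le S$. We may therefore assume $n^*\ge1$, and we take $n=\lfloor n^*\rfloor$.

**The term $E_1$.** Let $P_i=\mathcal N(v,\frac{64Nn}{M}I)$, so that $\omega^2=64Nn$. The likelihood ratio of the observer's data against centered Gaussians has second moment at most $e^{M/64}$. Under the centered law the list is independent of $v$. By (6) and Cauchy–Schwarz, the observer succeeds with probability at most $(Nn\,e^{-M/64})^{1/2}\le1/2$. Lemma 5 with $n^*=\min\{S,\sigma\sqrt{S/(NL\Delta)}\}$ gives $\mathcal R\ge c\min\{L\Delta,E_1\}$.

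**The term $E_3$.** Apply Lemma 6 with $Z=8NM$ and
$$n^*=\min\big\{S,\ \kappa/\Gamma,\ \sigma\sqrt{S/(M\Gamma L\Delta)}\big\}.$$
For each worker and coordinate, draw a law independently from $\Pi_+$ or $\Pi_-$, according to the sign of that coordinate of $v$. Let $P_i$ be the product of the laws of worker $i$, scaled by $M^{-1/2}$. Then $P_i$ has mean $v$, its coordinates have kurtosis at most $\Gamma n\le\kappa$, and $\mathbb E\operatorname{sd}(P_i)\le\sqrt{M\Gamma n}$.

Set $\omega=8\sqrt{M\Gamma n}$. If $\frac1N\sum_i\operatorname{sd}(P_i)>\omega$, replace all the $P_i$ by the point mass at $v$. By Markov's inequality, this has probability at most $1/8$.

For every $v$, the observer's data are now within total variation distance $NM/Z+1/8=1/4$ of one fixed law. By (6), the success probability is at most $1/4+Nne^{-M/32}\le1/2$. Lemma 5 gives $\mathcal R\ge cL\Delta n^*/S$. Both $\Gamma$ and $\sqrt{M\Gamma}$ are $O_\delta(N^\delta\log(2NS))$, which yields the stated term.

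**The term $E_2$.** In one dimension, start from $0$ and let $f_1(x)=\frac L2x^2\pm N\theta x$, observed with Gaussian noise of standard deviation $N\sigma$. Let the other workers have $f_i(x)=\frac L2x^2$ and exact gradients. Take $\theta^2=\min\{L\Delta,\sigma^2/(4S)\}$.

The two transcripts have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Since $(Lx+\theta)^2+(Lx-\theta)^2\ge2\theta^2$, one of the two instances has error at least $\theta^2/2$.

Taking the largest of these lower bounds proves the theorem. ∎

### D. Comparison

**Remark 3** (*Uniform averaging has no speedup*). Let every $f_i$ equal $\frac L2x_1^2+\frac\mu2x_2^2$. Give worker $1$ alone Gaussian noise of level $N\sigma$, in the first coordinate. Run the update rule of [1] with common frequency $\tau$, a constant rate $\eta\le1/(4L)$, and $H\ge2$. On any topology, the average model follows SGD with noise variance $\sigma^2$.

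In the spirit of [13], take $\mu=\min\{L,1/(\eta S)\}$ and start at $(0,\sqrt{2\Delta/\mu})$. The second coordinate contributes at least $c\mu\Delta$ to the squared gradient norm throughout. If $\eta LS>1$, then after $k\ge S/4$ steps the first coordinate contributes
$$L^2\eta^2\sigma^2\sum_{j<k}(1-\eta L)^{2j}\ge c\eta L\sigma^2$$
in expectation. The error averaged over rounds is therefore at least $c\min\{L\Delta,\sigma\sqrt{L\Delta/S}\}$. For small target errors, this requires $\Omega(N)$ times as many rounds as FedLease.

**Remark 4** (*The arithmetic mean is the threshold*). Let $0<q<1$. Let $\tilde f$ be the Gaussian hard instance above for one worker, with smoothness $L/N$ and noise level $N^{1/q-1}\sigma$. Put $f_1=N\tilde f$, and let the other workers have $f_i=0$ and no noise. Then $(\frac1N\sum_i\sigma_i(x)^q)^{1/q}\le\sigma$, yet every algorithm has worst-case error at least $c\min\{L\Delta/N,\ N^{1/q-1}E_1\}$. Thus a bound on a power mean of order below one cannot give the rate $E_1$.

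## VI. Related Work

Lian *et al.* [2] proved linear speedup for decentralized SGD. Koloskova *et al.* [3] covered local updates and changing topologies, and Takezawa *et al.* [14] refined the dependence on the spectrum. Optimal or nearly optimal methods under a uniform variance bound appear in [4]–[6], and our tree aggregation follows [6]. Gradient tracking, which weights the workers equally, has recently been analyzed under state-dependent noise [15].

The closest work is by Chen, Wei and Luo [7]. For known constant levels $\bar\sigma_i$, they show that the optimal *total number of samples* is governed by the arithmetic mean. Their method gives noisy workers larger batches, so at equal worker speeds the saving does not reduce the number of rounds. We obtain the arithmetic mean in rounds, with levels that are unknown and depend on the model. Their smoothness assumption is weaker than Assumption 1, which we retain from [1].

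Estimating variances from a pilot sample is classical in stratified sampling, and Heinrich [16] studies the benefit of such adaptation for mean computation. Estimation of a common mean under unknown, unequal variances is studied for symmetric laws in [17]. Reuse of stale gradients is common in federated learning; see, for example, [18]. Revealing independent copies one at a time resembles sketch switching in robust streaming [19]. Lemma 6 belongs to the method of moment-matched priors [20]. Without a kurtosis restriction, the lower bound $E_1$ is known from [4], [5], [11]. To our knowledge, the guarantee under Assumption 3 and the lower bound $E_3$ are new.

## VII. Conclusion

Linear speedup in DFL requires only a bound on the mean of the workers' standard deviations at each model, provided that the workers can estimate their own noise levels. Neither a smaller power mean nor finite variance alone is sufficient. FedLease uses exact tree aggregation and $O(\log N)$ stored vectors per worker, and we have not optimized its constants or tested it experimentally. Our lower bounds do not address the network term $L\Delta D/H$, and they leave logarithmic and $N^\delta$ factors in the kurtosis term.
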